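# Minimax Deconvolution with a Test over Nonparametric Classes of Symmetric Error Distributions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Density deconvolution is the problem of recovering a probability density $f$ from observations

$$Y_j=X_j+\varepsilon_j,\qquad j=1,\dots,n,$$

where the $X_j$ have density $f$, the errors $\varepsilon_j$ have density $g$, and all these variables are independent. Suppose that only $f\in\mathcal F$ and $g\in\mathcal G$ is known and that there are no further data. We study

$$\mathcal R(\hat f_n)=\sup_{g\in\mathcal G}\sup_{f\in\mathcal F}E_{f*g}\|\hat f_n-f\|^2_{L_2(\mathbb R)},\qquad R_n=\inf_{\hat f_n}\mathcal R(\hat f_n).$$

In the terminology of Meister (2004), $\hat f_n$ is uniformly robustly consistent if $\mathcal R(\hat f_n)\to0$. With $\psi_f$ denoting the Fourier transform, we take

$$\mathcal F=\{f\text{ density}: C_1|t|^{-\beta}\le|\psi_f(t)|\le C_2|t|^{-\beta}\text{ for }|t|\ge T\}.$$

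Throughout, $\beta>1$, $0<C_1<C_2$ and $T\ge1$ are known, and $T^\beta\ge(\beta+1)C_2$. For $\beta=2$ these are the class and the technical condition of Meister (2004), who proved $R_n\asymp(\ln n)^{-3/2}$ when $\mathcal G$ consists of the Laplace density $g_L$ and the standard normal density $g_N$.

Related work that identifies the error through a lower bound on $|\psi_f|$ treats parametric families. Butucea and Matias (2005) consider supersmooth errors of unknown scale. Meister (2006) obtains nearly optimal rates for normal errors with variance in a compact interval. Butucea, Matias and Pouet (2008) extend the test between two densities to a growing grid of stable indices. Nonparametric errors have been treated under structural assumptions of a different kind on the signal, for example by Delaigle and Hall (2016) and by Gassiat, Le Corff and Lehéricy (2022). Their results do not cover $\mathcal F$.

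In this paper, $\mathcal G$ is any class of symmetric densities whose Fourier transforms are positive, monotone on $[0,\infty)$ and uniformly regular in the sense of condition (A) below. The class may be infinite-dimensional. We call it *convex* if the functions $\ln\psi_g$ form a convex set. The results are as follows.

- We bound $R_n$ by a deterministic quantity that measures how much the members of $\mathcal G$ overlap. For convex classes this gives a necessary and sufficient condition for uniformly robust consistency.
- For convex classes that satisfy a supersmoothness condition (B), the bounds give the exact order of $R_n$. If the quantity tends to zero and low frequencies contribute negligibly to it, they give $R_n$ up to a factor $1+o(1)$.
- For convolutions of arbitrarily many symmetric stable laws with indices in $[s_0,s_1]$ and total weight in $[\frac12,1]$, we prove $R_n=(\ln n)^{-\rho+o(1)}$, where $\rho$ is an explicit elliptic integral.
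- For an infinite-dimensional class of tempered stable convolutions that contains both $g_L$ and $g_N$, we prove $R_n=(\ln\ln n)^{-1+o(1)}$.

Several ideas are borrowed. Testing an error density through the modulus of the empirical Fourier transform comes from Meister (2004). Taking the centre of all candidates compatible with the data is the principle of optimal recovery (Micchelli and Rivlin (1977)). The lower bound uses a heavy-tailed base density and the $\chi^2$-distance as in Fan (1991). It matches Fourier transforms on a growing interval as in Butucea and Matias (2005).

Section 2 introduces the measure of overlapping. Section 3 contains the estimator and the risk bounds. All proofs are in section 4.

## 2 Overlapping up to a Finite Frequency

Put $L=\ln(C_2/C_1)$. The following condition is assumed throughout.

**(A)** There are $\alpha\in(0,1)$ and $A>0$ such that every $g\in\mathcal G$ has $\psi_g=e^{-\Phi_g}$, where $\Phi_g$ is real, nondecreasing on $[0,\infty)$ and twice continuously differentiable on $(0,\infty)$, with

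$$\Phi_g(1)\le A,\qquad|\Phi_g''(t)|\le A\max(1,t^{\alpha-2})\quad(t>0).$$

The next condition is assumed only where stated.

**(B)** For all $g\in\mathcal G$ and $t\ge1$, we have $\Phi_g(1)\ge\alpha$, $\ t\Phi_g'(t)\ge\alpha\Phi_g(t)$ and $t^2|\Phi_g''(t)|\le A\Phi_g(t)$.

Here are three examples.

(1) Any class of symmetric infinitely divisible densities with uniformly bounded variances and with Fourier transforms that decrease on $[0,\infty)$ satisfies (A). This includes $\{g_L,g_N\}$.

(2) For $0<s_0<s_1\le2$, let $\mathcal G_1$ consist of the densities with

$$\Phi_g(t)=\int_{[s_0,s_1]}|t|^s\,\mu(ds),$$

where $\mu$ is any positive measure of total mass in $[\frac12,1]$. These errors are sums of independent symmetric stable variables, or limits of such sums. The class is convex and satisfies (A) and (B) with $\alpha=\min(s_0,\frac12)$.

(3) Let $\mathcal G_2$ consist of the densities with

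$$\Phi_g(t)=\int_{[0,1]}\frac{(1+t^2)^s-1}{s}\,\mu(ds),$$

again with total mass in $[\frac12,1]$. At $s=0$ the integrand is $\ln(1+t^2)$. Each such $\Phi_g$ is a Bernstein function of $t^2$, and $e^{-\Phi_g}\in L_2$, so it does define a density. The class is convex and satisfies (A). Mass $1$ at $s=0$ gives $g_L$, and mass $\frac12$ at $s=1$ gives $g_N$.

We call a finite nonempty set $S\subseteq\mathcal G$ **$(a,\omega)$-overlapping** if

$$|\Phi_g(t)-\Phi_{\tilde g}(t)|\le a\qquad\text{for all }g,\tilde g\in S,\ t\in[T,\omega].$$

Let $U(t)=1$ for $0\le t<T$ and $U(t)=C_2t^{-\beta}$ for $t\ge T$. For $g\in S$ and a probability vector $w$ on $S$, put

$$\Phi_S=\max_{g\in S}\Phi_g,\qquad y_g=e^{\Phi_g-\Phi_S},\qquad\bar y_w=\sum_{g\in S}w_gy_g .$$

Define

$$D(S,\omega)=\frac1\pi\max_w\sum_{g\in S}w_g\int_0^\omega(y_g-\bar y_w)^2U^2\,dt+\frac1\pi\int_\omega^\infty U^2\,dt.\tag{2.1}$$

The first term is the cost of confusing the members of $S$. The second is the cost of the frequencies beyond $\omega$. Since $0<y_g\le1$, the quantity $D(S,\omega)$ is nonincreasing in $\omega$.

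Let the cut-offs $\omega_n^u(S)$, $\omega_n^l(S)$ and, under (B), $\omega_n(S)$ be the respective solutions $t>0$ of

$$t^{2\beta}e^{2\Phi_S(t)}=\frac n{(\ln n)^2},\qquad t^{2\beta-1}e^{2\Phi_S(t)}=n\ln n,\qquad e^{2\Phi_S(t)}=n.$$

Put

$$Q_n(a)=\sup\{D(S,\omega_n(S)):S\text{ is }(a,\omega_n(S))\text{-overlapping}\}.$$

Define $Q_n^u(a)$ and $Q_n^l(a)$ in the same way from the other two cut-offs. The sets in such a supremum are called *admitted*. Singletons are always admitted.

**Lemma 1** *Let $Q_n^*$ and $Q_n^{**}$ each be one of these three quantities, and let $a>0$.*

*(a) If $\mathcal G$ is convex, then $Q_n^*(\lambda a)\ge\lambda^2Q_n^*(a)$ for $0<\lambda<1$.*

*(b) Under (B), $Q_n^*(a)\le(1+o(1))Q_n^{**}(a+\epsilon)$ for every $\epsilon>0$.*

Meister (2004) showed that exact overlapping, meaning $f*g=\tilde f*\tilde g$ with $f\neq\tilde f$, rules out consistent estimation. For convex classes there is a complete criterion.

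**Theorem 1** *Let $\mathcal K$ be the closure of $\{\Phi_g:g\in\mathcal G\}$ under locally uniform convergence. If $\sup_{t\ge T}|\Phi(t)-\tilde\Phi(t)|>L$ for all distinct $\Phi,\tilde\Phi\in\mathcal K$, then $R_n\to0$. If $\mathcal G$ is convex, then $R_n\to0$ holds if and only if any two distinct members of $\mathcal K$ have an unbounded difference.*

## 3 Uniformly Robust Estimation and the Minimax Risk

By (A), the functions $\Phi_g$ are bounded and equicontinuous on compact sets. Hence there is a finite set $\mathcal G^{(n)}\subseteq\mathcal G$ such that every $g\in\mathcal G$ has a neighbour $g^*\in\mathcal G^{(n)}$ with $|\Phi_g-\Phi_{g^*}|\le1/n$ on $[0,\sqrt n]$. Put

$$\hat\psi_n(t)=\frac1n\sum_{j=1}^ne^{itY_j},\qquad\eta_n=(\ln n)^{-1/4}.$$

A candidate $\tilde g$ *passes at $t$* if

$$e^{-\eta_n}C_1t^{-\beta}\mathbf 1_{\{t\ge T\}}\le|\hat\psi_n(t)|e^{\Phi_{\tilde g}(t)}\le e^{\eta_n}U(t).\tag{3.1}$$

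Let $\hat S$ be the set of all $\tilde g\in\mathcal G^{(n)}$ that pass on $[0,\omega_n^u(\{\tilde g\})]$ outside a set of Lebesgue measure at most $n^{-3}$. Allowing this exceptional set makes moment assumptions unnecessary.

If $\hat S$ is empty, put $\hat f_n=0$. Otherwise let $\hat\omega=\omega_n^u(\hat S)$, and let $\hat w$ be a maximizer in (2.1) for $(\hat S,\hat\omega)$, fixed in advance for each subset of $\mathcal G^{(n)}$. Define

$$\hat f_n(x)=\frac1{2\pi}\int_{-\hat\omega}^{\hat\omega}e^{-itx}\,\Pi_t\Big(\hat\psi_n(t)\sum_{\tilde g\in\hat S}\frac{\hat w_{\tilde g}}{\psi_{\tilde g}(t)}\Big)dt,\tag{3.2}$$

where $\Pi_t$ is the projection of $\mathbb C$ onto the disc $\{|z|\le U(|t|)\}$. Thus the estimator averages the deconvolution filters of all candidates that survive the test.

**Lemma 2** *For $n$ large, independently of $f\in\mathcal F$ and $g\in\mathcal G$, the following hold with probability at least $1-n^{-2}$:*

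*(i) $g^*\in\hat S$.*

*(ii) $\hat S$ is $(L+4\eta_n,\hat\omega)$-overlapping.*

*(iii) On $[0,\hat\omega]$, outside a set of measure at most $1/n$,*

$$|\hat\psi_n-\psi_{f*g}|\le5\sqrt{(\ln n)/n}\qquad\text{and}\qquad|\hat\psi_n|e^{\Phi_{\hat S}}\le e^{2\eta_n}U .$$

**Theorem 2** *The estimator (3.2) satisfies $\mathcal R(\hat f_n)\le(1+o(1))\,Q_n^u(L+4\eta_n)$.*

For the lower bound, let $\delta_n(a)$ be the supremum of $|\Phi_g(t)-\Phi_{\tilde g}(t)|$ over $t\in[0,T]$, $g,\tilde g\in S$ and all $S$ admitted in $Q_n^l(a)$.

**Theorem 3** *(a) If $0<a<L$ and $Q_n^l(a)\to0$, then*

$$R_n\ge(1-o(1))\max\big\{C_2^2T^{-2\beta}Q_n^l(a),\ Q_n^l(a)-T\delta_n(a)^2\big\}.$$

*(b) If $\mathcal G$ is convex, then for every $a>0$ there is $c>0$ such that $R_n\ge c\,Q_n^l(a)$ for large $n$.*

For convex supersmooth classes the two bounds meet.

**Theorem 4** *Let $\mathcal G$ be convex and satisfy (A) and (B). Then*

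$$R_n\asymp\mathcal R(\hat f_n)\asymp Q_n(L).$$

*If in addition $Q_n(L)\to0$ and $\delta_n(L)^2=o(Q_n(L))$, then*

$$R_n\sim\mathcal R(\hat f_n)\sim Q_n(L).$$

*Both statements remain true for the risks over $\mathcal G\cup\{g_L\}$, with $\hat f_n$ built from this enlarged class and with $Q_n$, $\delta_n$ computed from $\mathcal G$.*

The simplest case is $\mathcal G=\{g_N\}$ and $\beta=2$. It sharpens theorems 3 and 4 of Meister (2004) to $R_n\sim\frac{C_2^2}{3\pi}(\ln n)^{-3/2}$.

We now turn to the infinite-dimensional examples. For $\mathcal G_1$, put

$$M(\sigma)=\int_0^\sigma\frac{\sigma_0^2-p^2}{\sqrt{(s_0^2-p^2)(s_1^2-p^2)}}\,dp,\qquad0\le\sigma\le s_0,\tag{3.3}$$

where $\sigma_0\in(0,s_0)$ is determined by $M(s_0)=0$.

**Theorem 5** *Let $\mathcal G=\mathcal G_1$, $\sigma_*=\min(\beta-\frac12,\sigma_0)$ and $\rho=2M(\sigma_*)/s_1$. Then $0<\rho<(2\beta-1)/s_1$, and there are $c,C>0$ such that, for large $n$,*

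$$c\,(\ln\ln n)^{-1}(\ln n)^{-\rho}\le R_n\le C(\ln\ln n)^5(\ln n)^{-\rho}.$$

*Moreover $\mathcal R(\hat f_n)\asymp R_n$. If $\beta-\frac12<\sigma_0$, then $\mathcal R(\hat f_n)\sim R_n$.*

By theorem 4, a known stable error of index $s_1$ gives the exponent $(2\beta-1)/s_1$. So, unlike in the problem with two candidates, a power of $\ln n$ is lost for every $\beta>1$. The number $\rho/2$ is the value of Jacobi's zeta function with modulus $s_0/s_1$ at the amplitude $\arcsin(\sigma_*/s_0)$. For $\beta=2$ and $[s_0,s_1]=[1,2]$, that is, for indices from the Cauchy to the normal law, $\rho\approx0.134$.

**Theorem 6** *Let $\mathcal G=\mathcal G_2$. There are $c,C>0$ such that, for large $n$,*

$$\frac c{\ln\ln n}\le R_n\le\mathcal R(\hat f_n)\le C\,\frac{(\ln\ln\ln n)^3}{\ln\ln n}.$$

The exact powers of $\ln\ln n$ in theorem 5 and of $\ln\ln\ln n$ in theorem 6 are not determined here.

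## 4 Proofs

We write $N=\ln n$ and take $n$ large. Positive constants $c,C$ may depend on the fixed parameters, but not on $n$, $f$, $g$ or $S$. In particular, they do not depend on the size of $S$.

By (A) and the mean value theorem, $\Phi_g'\le2A$ somewhere in $[\frac12,1]$. Integration gives

$$0\le\Phi_g'(t)\le C\max(t^{\alpha-1},t),\qquad\Phi_g(t)\le C\max(t^\alpha,t^2).\tag{4.1}$$

Hence all cut-offs are at least $c\sqrt N$.

Let $\Delta_S=\max_{g,\tilde g\in S}|\Phi_g-\Phi_{\tilde g}|$. If $S$ is $(a,\omega)$-overlapping, then $\Delta_S\le C$ on $[0,\omega]$. For all $g,\tilde g\in S$ it follows that

$$c\int_0^\omega(\Phi_g-\Phi_{\tilde g})^2U^2\le D(S,\omega)\le\int_0^\omega\Delta_S^2U^2+\int_\omega^\infty U^2.\tag{4.2}$$

For the left inequality, give weight $\frac12$ to each of $g$ and $\tilde g$. For the right one, use $|y_g-\bar y_w|\le\Delta_S$.

**Proof of lemma 1:** (a) Let $S$ be admitted with cut-off $\omega$, and choose $g_0\in S$ with $\Phi_{g_0}(\omega)=\Phi_S(\omega)$. Let $S_\lambda\subseteq\mathcal G$ have the exponents $(1-\lambda)\Phi_{g_0}+\lambda\Phi_g$, $g\in S$. Since $\Phi_{S_\lambda}(\omega)=\Phi_S(\omega)$, the set $S_\lambda$ has the same cut-off. It is $(\lambda a,\omega)$-overlapping, and $y_g$ is replaced by $y_g^\lambda$.

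A variance is half the mean squared difference of two independent copies, and $|y^\lambda-\tilde y^\lambda|\ge\lambda|y-\tilde y|$ on $(0,1]$. Therefore

$$D(S_\lambda,\omega)\ge\lambda^2D(S,\omega).\tag{4.3}$$

(b) By (B), $\Phi_S(t)/t^\alpha$ is nondecreasing and at least $\alpha$ on $[1,\infty)$. So each cut-off is at most $CN^{1/\alpha}$, and $\Phi_S$ equals $N/2+O(\ln N)$ there. The same monotonicity shows that any two cut-offs $\omega,\omega'$ of $S$ satisfy $\omega'/\omega=1+O(N^{-1}\ln N)$. Consequently

$$|D(S,\omega)-D(S,\omega')|\le\Big|\int_\omega^{\omega'}U^2\Big|=o(\omega^{1-2\beta})=o(D(S,\omega))$$

uniformly in $S$.

It remains to show that an $(a,\omega)$-overlapping set is $(a+\epsilon,\omega')$-overlapping when $\omega'>\omega$. Let $d$ be the difference of two of its exponents. By (B), $|d''|\le CN/\omega^2$ on $[\omega/2,\omega']$. The mean value theorem gives a point of $[\omega(1-N^{-1/2}),\omega]$ at which $|d'|\le2a\sqrt N/\omega$. Thus $|d'|\le C\sqrt N/\omega$ on $[\omega,\omega']$, and $|d|\le a+CN^{-1/2}\ln N$ there. ■

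**Proof of theorem 1:** We use theorems 2 and 3, whose proofs do not depend on this one.

Suppose that $R_n\not\to0$. By theorem 2, along a subsequence there are sets $S_n$ admitted in $Q_n^u(L+4\eta_n)$ with $D(S_n,\omega_n^u(S_n))\ge c_0>0$. Choose $t_0>T$ with $\int_{t_0}^\infty U^2<c_0/2$. By the monotonicity of $D$ and (4.2), two exponents from $S_n$ differ by at least $c$ somewhere on $[0,t_0]$. The Arzelà–Ascoli theorem yields distinct $\Phi,\tilde\Phi\in\mathcal K$ with $|\Phi-\tilde\Phi|\le L$ on $[T,\infty)$. This proves both sufficiency statements.

Now let $\mathcal G$ be convex, and let distinct $\Phi,\tilde\Phi\in\mathcal K$ satisfy $|\Phi-\tilde\Phi|\le a$. Approximate them within $1/n$ on $[0,nN]$ by exponents from $\mathcal G$. Since $\omega_n^l\le nN$, the resulting pair is admitted in $Q_n^l(a+1)$. By (4.2), $Q_n^l(a+1)\ge c$. Theorem 3(b) gives $\liminf R_n>0$. ■

**Proof of lemma 2:** Let $B$ be the set of $t\in[0,\sqrt n]$ with $|\hat\psi_n(t)-\psi_{f*g}(t)|>5\sqrt{N/n}$. Hoeffding's inequality, applied to the real and imaginary parts, gives $P(t\in B)\le4n^{-25/4}$. By Fubini's theorem and Markov's inequality, $B$ has measure at most $n^{-3}$ with probability at least $1-4n^{-11/4}$. We work on this event. Note that $\omega_n^u\le\sqrt n$.

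(i) Let $\omega=\omega_n^u(\{g^*\})$ and $t\in[0,\omega]\setminus B$. Since $\Phi_{g^*}$ is nondecreasing,

$$|\hat\psi_n(t)-\psi_{f*g}(t)|e^{\Phi_{g^*}(t)}\le5N^{-1/2}\omega^{-\beta}\le CN^{-1/2}U(t).$$

Also, $|\psi_{f*g}|e^{\Phi_{g^*}}$ equals $|\psi_f|$ up to a factor in $[e^{-1/n},e^{1/n}]$. As $N^{-1/2}=o(\eta_n)$, the candidate $g^*$ passes at $t$.

(ii) By (4.1), each exponent varies by at most $\eta_n$ on any subinterval of $[0,\sqrt n]$ of length $1/n$. Moreover $\hat\omega=\min_{\tilde g\in\hat S}\omega_n^u(\{\tilde g\})$. Given two members of $\hat S$ and $t\in[T,\hat\omega]$, there is therefore a point $t'\in[T,\hat\omega]$ within $1/n$ of $t$ at which both pass. By (3.1), their exponents differ by at most $L+2\eta_n$ at $t'$, and hence by at most $L+4\eta_n$ at $t$.

(iii) Divide $[0,\hat\omega]$ into at most $n^{3/2}+1$ intervals of length at most $1/n$. On each interval choose the member $\tilde g\in\hat S$ whose exponent is largest at the left endpoint. Then $\Phi_{\hat S}\le\Phi_{\tilde g}+\eta_n$ on that interval, so the second inequality holds wherever $\tilde g$ passes. Together with $B$, the exceptional sets have measure at most $(n^{3/2}+2)n^{-3}$. ■

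**Proof of theorem 2:** Because of the projection, the loss is always at most $C$. So the complement of the event in lemma 2 contributes $O(n^{-2})$ to the risk.

On that event, let $\|\cdot\|_U$ be the norm of $L_2([0,\hat\omega],U^2dt)$ and put

$$V(w)=\sum_{\tilde g\in\hat S}w_{\tilde g}\|y_{\tilde g}\|_U^2-\|\bar y_w\|_U^2 .$$

The derivative of $V$ at its maximizer $\hat w$ in the direction of the vertex $g^*$ equals $\|y_{g^*}-\bar y_{\hat w}\|_U^2-V(\hat w)$. It is nonpositive, so

$$\|y_{g^*}-\bar y_{\hat w}\|_U^2\le V(\hat w).$$

Since $|\psi_f|\le U$, the projection does not increase the error. Before projection, the error at $t\in[0,\hat\omega]$ is

$$\hat\psi_ne^{\Phi_{\hat S}}(\bar y_{\hat w}-y_{g^*})+(\hat\psi_n-\psi_{f*g})e^{\Phi_{g^*}}+\psi_f\,(e^{\Phi_{g^*}-\Phi_g}-1).$$

Outside the exceptional set of lemma 2(iii), the integrated squares of these three terms are at most

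$$e^{4\eta_n}V(\hat w),\qquad\frac{25N}n\,\hat\omega\,e^{2\Phi_{\hat S}(\hat\omega)}=\frac{25}N\hat\omega^{1-2\beta},\qquad\frac C{n^2}.$$

After projection, the exceptional set contributes at most $4/n$. The frequencies beyond $\hat\omega$ contribute at most $\int_{\hat\omega}^\infty U^2$.

For every $S$ and $\omega=\omega_n^u(S)$ we have $D(S,\omega)\ge c\,\omega^{1-2\beta}\ge cN^2/n$. All remainder terms are therefore uniformly negligible. Parseval's identity and the triangle inequality give $\|\hat f_n-f\|^2\le(1+o(1))D(\hat S,\hat\omega)$. Now apply lemma 2(ii). ■

**Proof of theorem 3:** Fix $0<a<L$ and $C'\in[C_1e^a,C_2)$. Let $S$ be admitted in $Q_n^l(a)$ and put $\omega=\omega_n^l(S)$. Assume that $D(S,\omega)\le d_0$, where the constant $d_0>0$ is chosen in step 3.

*Step 1: a base density.* Put $\kappa=1-(\beta+1)C'T^{-\beta}>0$ and define an even function by

$$\varphi(t)=\begin{cases}C'T^{-\beta}(\beta+1-\beta t/T)+\kappa\,(1-(t/T)^{\alpha/2}),&0\le t\le T,\\ C't^{-\beta},&t>T.\end{cases}$$

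It is convex on $[0,\infty)$ and decreases from $1$ to $0$. By Pólya's criterion, it is the Fourier transform of the density

$$f_0(x)=\int_{(0,\infty)}\frac{1-\cos ux}{\pi x^2}\,d\varphi'(u).$$

On $(0,1)$ we have $d\varphi'(u)\ge cu^{\alpha/2-2}du$. Restricting the integral to $u<\min(1,1/|x|)$ gives

$$f_0(x)\ge c(1+|x|)^{-1-\alpha/2}.\tag{4.4}$$

*Step 2: the hypotheses.* For $j=(g,\tau)\in S\times\{-1,1\}$, put $v_j=\Phi_g-\Phi_S$ on $[0,\omega]$ and $v_j=i\tau\pi/2$ on $[\omega+1,\infty)$. Interpolate linearly in between, and set $v_j(-t)=\overline{v_j(t)}$. Let $f_j$ be the inverse Fourier transform of $\varphi e^{v_j}$. It is real-valued.

For $t\ge T$ we have $-a\le\operatorname{Re}v_j\le0$. So $\varphi e^{v_j}$ satisfies the two inequalities that define $\mathcal F$.

*Step 3: the $f_j$ are densities.* Let $q=\varphi(e^{v_j}-1)$. For a function $u$ on an interval $J$, write

$$\|u\|_J=\sup_J|u|+|J|\big(\sup_J|u'|+\operatorname{Var}_Ju'\big),$$

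where $u'$ is the right derivative and $\operatorname{Var}$ is total variation. The product rule gives $\|u_1u_2\|_J\le C\|u_1\|_J\|u_2\|_J$. If $\operatorname{Re}u\le0$, then also $\|e^u-1\|_J\le C\|u\|_J(1+\|u\|_J)$.

Let $d$ be the difference of two exponents from $S$. On $(0,\omega]$,

$$|d''(t)|\le2A\max(1,t^{\alpha-2}),\qquad|d'(t)|\le C\max(1,t^{\alpha-1}).$$

For $t\le T$ the second bound follows from (4.1). For $t\geq T$ it follows from $|d|\le a$ and $|d''|\le2A$ on a unit interval in $[T,\omega]$ that contains $t$.

A maximum of functions with $|d'|\le b_1$ and $|d''|\le b_2$ on $J$ becomes convex when $b_2t^2/2$ is added. Its derivative thus has variation at most $2b_1+2b_2|J|$, however many functions there are. On $[0,\omega]$, the function $-v_j$ is such a maximum. It follows that

$$\|q\|_{[r,2r]}\le Cr^\alpha\quad(r\le1),\qquad\|q\|_{[r,r+1]}\le Cr^{-\beta}\quad(r\ge1).$$

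Hence $|q(t)|\le C|t|^\alpha$, and $\operatorname{Var}_{[r,\infty)}q'\le Cr^{\alpha-1}$ for $r\le1$.

For $|x|\ge\pi$, take $r=\pi/|x|$. Splitting the following integral at $|t|=2r$ gives

$$8\pi|f_j(x)-f_0(x)|\le\int|q(t+r)-2q(t)+q(t-r)|\,dt\le Cr^{1+\alpha}+2r^2\operatorname{Var}_{[r,\infty)}q'\le C|x|^{-1-\alpha}.$$

By (4.4), there is a constant $x_0$, independent of $d_0$, such that $|f_j-f_0|\le f_0/2$ for $|x|\ge x_0$.

For $|x|\le x_0$ we use

$$|f_j(x)-f_0(x)|\le\int_0^\infty|q|\le t_0\sup_{[0,t_0]}\Delta_S+2\int_{t_0}^\infty\varphi\qquad(t_0\le\omega).$$

The last term is small for a large fixed $t_0$. By (4.2) and equicontinuity, $\sup_{[0,t_0]}\Delta_S\to0$ uniformly as $d_0\to0$. We can therefore fix $d_0$ so that $|f_j-f_0|\le f_0/2$ everywhere. Since $q(0)=0$, each $f_j$ is a density, and $f_j\in\mathcal F$.

*Step 4: the hypotheses cannot be distinguished.* For $j=(g,\tau)$, let $h_j=f_j*g$. By (4.1), the class $\mathcal G$ is tight. So (4.4) gives $h_j(x)\ge c/(1+x^2)$.

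On $[-\omega,\omega]$ we have $\psi_{h_j}=\varphi e^{-\Phi_S}$ for every $j$. For almost all $t>\omega$, (4.1) gives

$$|\psi_{h_j}|^2+|\psi_{h_j}'|^2\le Ct^{-2\beta}(1+\Phi_g'^2)e^{-2\Phi_g}\le C(t^{-2\beta}+t^{1-2\beta}\Phi_g')e^{-2\Phi_g}.$$

The integral of the right side over $(\omega,\infty)$ is at most $C\omega^{1-2\beta}e^{-2\Phi_g(\omega)}\le Ce^{2a}/(nN)$. For any two indices $j,k$, Parseval's identity now yields

$$\int\frac{(h_j-h_k)^2}{h_k}\le C\int(1+x^2)(h_j-h_k)^2\le\frac C{nN}.$$

The total variation distance between the $n$-fold product laws is therefore at most $((1+C/(nN))^n-1)^{1/2}\le CN^{-1/2}$.

*Step 5: the risk.* Let $V^*$ be the maximum of $\sum_jp_j\|f_j-\sum_kp_kf_k\|^2$ over probability vectors $p$. Two-point vectors show that $\|f_j-f_k\|^2\le4V^*$. Projecting an estimator onto the convex hull of the $f_j$ does not increase any of the losses, and it bounds them by $4V^*$.

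Take the maximizing $p$ as a prior. If all the sample laws were equal, the Bayes risk would be at least $V^*$. By step 4, replacing them by one of their number changes the average risk of a projected estimator by at most $CN^{-1/2}V^*$. So $R_n\ge(1-CN^{-1/2})V^*$. We bound $V^*$ from below using weights $w$ on $S$ and an independent uniform sign $\tau$. This gives

$$R_n\ge\frac{1-CN^{-1/2}}\pi\Big(\max_w\sum_{g\in S}w_g\int_0^\omega(y_g-\bar y_w)^2\varphi^2+\int_{\omega+1}^\infty\varphi^2\Big).\tag{4.5}$$

*Step 6: conclusion.* We have $\varphi=(C'/C_2)U$ on $[T,\infty)$ and $\varphi\ge C'T^{-\beta}$ on $[0,T]$. The interval $[0,T]$ contributes at most $T\delta_n(a)^2$ to $D(S,\omega)$.

In case (a), every admitted set satisfies $D\le d_0$ for large $n$. Take the supremum over $S$ in (4.5), let $n\to\infty$, and then let $C'\uparrow C_2$.

In case (b), take the constant $d_0$ that belongs to the level $L/2$. Let $S$ be admitted in $Q_n^l(a)$. For a small fixed $\lambda$, the set $S_\lambda$ from the proof of lemma 1 is admitted in $Q_n^l(L/2)$. By (4.2), $D(S_\lambda,\omega)\le C\lambda^2+o(1)\le d_0$. Apply (4.5) to $S_\lambda$ and use (4.3). ■

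**Proof of theorem 4:** For each $\epsilon>0$, theorem 2 and lemma 1 give

$$\mathcal R(\hat f_n)\le(1+o(1))Q_n(L+\epsilon)\le(1+o(1))(1+\epsilon/L)^2Q_n(L).$$

Theorem 3(b) and lemma 1(b) give $R_n\ge cQ_n^l(L+1)\ge cQ_n(L)$. This proves the first statement.

For $0<\epsilon<L/2$, lemma 1 also gives

$$(1-o(1))(1-2\epsilon/L)^2Q_n(L)\le Q_n^l(L-\epsilon)\le(1+o(1))Q_n(L).$$

Under the additional assumptions, apply theorem 3(a) with $a=L-\epsilon$, use $\delta_n(a)\le\delta_n(L)$, and let $\epsilon\downarrow0$.

Adding $g_L$ preserves (A), after enlarging $A$, and cannot decrease $R_n$. For $g\in\mathcal G$ and $t\ge1$ we have $\Phi_g(t)-\Phi_{g_L}(t)\ge\alpha t^\alpha-\ln(1+t^2)$. So for large $n$ the only admitted set containing $g_L$ is $\{g_L\}$. It contributes $O(n^{-c})$ to $Q_n^u$, whereas $Q_n(L)\ge N^{-C}$. The upper bound is therefore unchanged. ■

**Proof of theorem 5:** By theorem 4, it suffices to estimate $Q_n(L)$ and $\delta_n(L)$. Put $I=[s_0,s_1]$.

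*Step 1: a harmonic extension of $M$.* Let $r(p)$ be the branch of $\sqrt{(p^2-s_0^2)(p^2-s_1^2)}$ on $\mathbb C\setminus(I\cup-I)$ that behaves like $p^2$ at infinity. It is even, and it is negative on $(-s_0,s_0)$. Cauchy's formula gives

$$\frac{p^2-\sigma_0^2}{r(p)}=1+\int_I\Big(\frac1{p-s}-\frac1{p+s}\Big)m(s)\,ds,\qquad m(s)=\frac{s^2-\sigma_0^2}{\pi|r(s)|}>0 .$$

Let $W$ be the primitive of this function on $\{\operatorname{Re}p\ge0\}\setminus I$ with $W(0)=0$. It is defined up to integer multiples of $2\pi i\int_Im$. Its real part is

$$M(p)=\operatorname{Re}p+\int_I\ln\Big|\frac{p-s}{p+s}\Big|\,m(s)\,ds.\tag{4.6}$$

This function extends (3.3), is harmonic off $I$, and vanishes on the imaginary axis. It also vanishes on $I$, because $M(s_0)=0$ and $W'$ is imaginary on both sides of $I$. The singularities of $W'$ are of order $\frac12$, so $|M(p)|\le C\operatorname{dist}(p,I)^{1/2}$ near $I$.

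For $\operatorname{Re}p>0$, formula (4.6) shows three further facts:

- $M(p)<\operatorname{Re}p$.
- $M(p)-\operatorname{Re}p\to0$ as $|p|\to\infty$.
- For fixed $\operatorname{Re}p$, the value $M(p)$ increases strictly with $|\operatorname{Im}p|$.

By (3.3), $M$ increases strictly on $[0,\sigma_0]$. Hence $0<M(\sigma_*)<\sigma_*$, which gives the stated bounds on $\rho$.

*Step 2: the upper bound.* Let $S$ be $(L,\omega)$-overlapping with $\omega$ large, and put $\Lambda=\ln\omega$. We claim that, for each fixed $\sigma\in(0,\sigma_0]$,

$$\Delta_S(t)\le C\Lambda^2\,t^\sigma\,\omega^{-M(\sigma)},\qquad0<t\le\omega.\tag{4.7}$$

The difference of two exponents from $S$ equals $F(\ln t)$, where $F(u)=\int e^{su}\nu(ds)$ and $\nu$ is a signed measure on $I$ of total variation at most $2$. We know that $|F|\le C$ on $(-\infty,\Lambda]$. For $p\notin I$, put

$$H(p)=\int\frac{e^{(s-p)\Lambda}}{s-p}\,\nu(ds)=\int\frac{\nu(ds)}{s-p}+\int_0^\Lambda F(u)e^{-pu}\,du.\tag{4.8}$$

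The function $|H|e^{\Lambda M}$ is subharmonic on $\{\operatorname{Re}p>0,\ \operatorname{dist}(p,I)>\Lambda^{-2}\}$. By the first expression in (4.8), it tends to zero at infinity. By the second, it is at most $C\Lambda^2$ on the boundary. The maximum principle gives $|H|\le C\Lambda^2e^{-\Lambda M}$ on this domain.

Let $\vartheta=M(\sigma)/\sigma<1$. We must show that $|F(u)|\le C\Lambda^2e^{\sigma(u-\vartheta\Lambda)}$ for $u\le\Lambda$. This is clear for $u\ge\vartheta\Lambda$, so let $u<\vartheta\Lambda$.

Fix $Y>s_1+1$ such that $M(p)\ge\vartheta\operatorname{Re}p$ whenever $|p|=Y$ and $\operatorname{Re}p\ge\sigma$. Let $\Gamma$ be the boundary of $\{\operatorname{Re}p>\sigma,\ |p|<Y\}$. Then $M\ge\vartheta\operatorname{Re}p$ on all of $\Gamma$, since $M(\sigma+iy)\ge M(\sigma)$. By the residue theorem,

$$F(u)=-\frac1{2\pi i}\oint_\Gamma H(p)e^{pu}\,dp.\tag{4.9}$$

On $\Gamma$ we have $u\operatorname{Re}p-\Lambda M(p)\le\sigma(u-\vartheta\Lambda)$. This proves (4.7).

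All cut-offs lie between $cN^{1/s_1}$ and $CN^{1/s_0}$. Insert (4.7) with $\sigma=\sigma_*$ into (4.2), noting that $2\sigma_*-2\beta\le-1$. Also use (4.7) with $\sigma=\sigma_0$ on $[0,T]$. We obtain

$$Q_n(L)\le C(\ln N)^5N^{-\rho},\qquad\delta_n(L)^2\le C(\ln N)^4N^{-2M(\sigma_0)/s_1}.\tag{4.10}$$

*Step 3: the lower bound.* Let $K$ be the smallest number with $K\ge(\ln N)/s_1$ for which $K\int_Im$ is an integer. Then

$$H_K(p)=e^{-KW(p)}(1+p)^{-2}$$

is single-valued, and $H_K(\bar p)=\overline{H_K(p)}$. Define the real function

$$F(u)=\frac1{2\pi}\int_{\mathbb R}H_K(\sigma+iy)e^{(\sigma+iy)u}\,dy,\qquad0\le\sigma<s_0.\tag{4.11}$$

By Cauchy's theorem, it does not depend on $\sigma$. By step 1,

$$|F(u)|\le\tfrac12e^{\sigma u-KM(\sigma)},\qquad0\le\sigma<s_0.\tag{4.12}$$

In particular, $|F|\le\frac12$.

For $u\le K$, close the contour to the right and collapse it onto $I$. This gives $F(u)=\int_Ie^{su}\nu(ds)$, where the real signed measure $\nu$ has the density $\pm\pi^{-1}\operatorname{Im}H_K(s+i0)$. Since $M=0$ on $I$, its total variation is at most $1$.

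Let $\nu=\nu_+-\nu_-$ be its Jordan decomposition and put $\epsilon=\min(\frac12,L)$. Let $S$ be the pair in $\mathcal G_1$ obtained by adding $\epsilon\nu_+$ and $\epsilon\nu_-$, respectively, to a mass $\frac12$ at $s_1$. For $t\ge1$ we have $t^{s_1}/2\le\Phi_S(t)\le t^{s_1}$. So $\Lambda=\ln\omega_n(S)$ lies in $[K-C,K]$, and $S$ is admitted in $Q_n(L)$. By (4.2),

$$Q_n(L)\ge c\int_0^\Lambda F(u)^2e^{-(2\beta-1)u}\,du.\tag{4.13}$$

Suppose first that $\sigma_*=\beta-\frac12<\sigma_0$. Fourier inversion in (4.11) gives

$$\int_{\mathbb R}F(u)e^{-\sigma_*u}\,du=(1+\sigma_*)^{-2}e^{-KM(\sigma_*)}.$$

By (4.12), the range $u<0$ contributes $O(e^{-KM(\sigma_0)})$ and the range $u>\Lambda$ contributes $O(e^{-K\sigma_*})$. Both are negligible. By the Cauchy–Schwarz inequality, the integral in (4.13) is at least $cK^{-1}e^{-2KM(\sigma_*)}$.

Suppose next that $\sigma_*=\sigma_0$. We have $W'(\sigma_0)=0$ and $W''(\sigma_0)<0$, and $M(\sigma_0+iy)$ increases strictly with $|y|$. Laplace's method in (4.11), with $\sigma=\sigma_0$, gives

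$$F(u)\sim\frac{e^{\sigma_0u-KM(\sigma_0)}}{(1+\sigma_0)^2\sqrt{2\pi K|W''(\sigma_0)|}}$$

uniformly for $u\in[0,1]$. This yields the same lower bound for the integral.

In both cases $Q_n(L)\ge c(\ln N)^{-1}N^{-\rho}$. If $\beta-\frac12<\sigma_0$, then $M(\sigma_*)<M(\sigma_0)$, and (4.10) shows that the additional assumptions of theorem 4 hold. ■

**Proof of theorem 6:** The difference of two exponents from $\mathcal G_2$ equals $G(\ln(1+t^2))$, where

$$G(u)=\int_0^uF(v)\,dv,\qquad F(u)=\int e^{su}\,\nu(ds),$$

and $\nu$ is a signed measure on $I=[0,1]$ of total variation at most $2$.

*The upper bound.* Let the two exponents come from a set $S$ admitted in $Q_n^u(L+1)$, and put $\Lambda=\frac12\ln N$. Since $\omega_n^u\ge c\sqrt N$, we have $|G|\le C$ on $[0,\Lambda]$. Define $H$ by (4.8). Integration by parts gives

$$|H(p)|\le\frac2{\operatorname{dist}(p,I)}+C\Lambda(1+|p|),\qquad\operatorname{Re}p\ge-1/\Lambda.$$

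The function $M_0(p)=\operatorname{Re}\sqrt{p^2-1}$, with the root behaving like $p$ at infinity, is harmonic in the right half-plane off $I$. It vanishes on the imaginary axis, is at most $\operatorname{Re}p$, and is at most $C\operatorname{dist}(p,I)^{1/2}$ near $I$. Apply the maximum principle as before, now to $|H|e^{\Lambda M_0}/|1+p|$. This gives

$$|H(p)|\le C\Lambda^2(1+|p|)e^{-\Lambda M_0(p)}\qquad(\operatorname{Re}p>0,\ \operatorname{dist}(p,I)>\Lambda^{-2}).$$

On the rays $\arg p=\pm\pi/4$ we have $M_0(p)\ge c\min(|p|,|p|^2)$.

Put $R=\sqrt{\Lambda\ln\Lambda}$. Formula (4.9) also holds for complex $u$ and any contour around $I$. For $|u|\le R$, the first expression in (4.8) allows us to open the contour into the two rays $\arg p=\pm\pi/4$, $|p|\ge1/\Lambda$, joined by the arc $|p|=1/\Lambda$ that passes to the left of zero. On the arc the integrand is $O(\Lambda)$. On the rays,

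$$R|p|-c\Lambda\min(|p|,|p|^2)\le C\ln\Lambda-|p|.$$

Hence $|F|$ and $|G|$ are at most $\Lambda^C$ on the disc $|u|\le R$.

It follows that a Taylor polynomial $P$ of $G$ of degree $k\asymp\ln\Lambda$ satisfies $|G-P|\le1$ for $|u|\le R/2$. So $|P|\le C$ on $[0,R/4]$. Markov's inequality for polynomials gives $|P'|\le Ck^2/R$ on this interval, and Cauchy's estimate gives $|G'-P'|\le4/R$ there. Therefore

$$\Delta_S(t)\le Ck^2R^{-1}\ln(1+t^2)\qquad\text{for }t\le t_1=(e^{R/4}-1)^{1/2}.$$

Since $t_1\le\omega_n^u(S)$, the monotonicity of $D$ and (4.2) give

$$D(S,\omega_n^u(S))\le C\big(k^4R^{-2}+t_1^{1-2\beta}\big)\le C(\ln\Lambda)^3/\Lambda.$$

Theorem 2 completes the upper bound.

*The lower bound.* Let $K$ be the smallest number in $\pi/2+2\pi\mathbb N$ with $K\ge2\ln(1+2N)$. Let $\nu$ be the image of $\cos(K\cos\theta)\,d\theta$ on $[0,\pi/2]$ under $s=\sin\theta$. By the choice of $K$,

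$$F(u)=\int_0^{\pi/2}e^{u\sin\theta}\sin\big(K(1-\cos\theta)\big)\,d\theta.$$

The integral formula for the Bessel function $J_0$ gives

$$F(u)+F(-u)=\tfrac12\int_{-\pi}^\pi e^{u\sin\theta+iK\cos\theta}\,d\theta=\pi J_0\big(\sqrt{K^2-u^2}\big).\tag{4.14}$$

We show that $|G|\le C$ on $[0,K/2]$. Recall that $J_0(x)=\sqrt{2/(\pi x)}\cos(x-\pi/4)+O(x^{-3/2})$. On $[0,K/2]$, the phase $\sqrt{K^2-v^2}$ has a second derivative of modulus at least $1/K$, and the amplitude is monotone and $O(K^{-1/2})$. By van der Corput's lemma, the right side of (4.14) has a uniformly bounded integral over $[0,u]$.

Furthermore,

$$\int_0^uF(-v)\,dv=\int_0^{\pi/2}\frac{1-e^{-u\sin\theta}}{\sin\theta}\sin\big(K(1-\cos\theta)\big)\,d\theta.$$

For $\theta\le K^{-1/2}$, the integrand is $O(K\theta)$. For $\theta\ge K^{-1/2}$, it is the derivative of $-\cos(K(1-\cos\theta))$ multiplied by $(1-e^{-u\sin\theta})/(K\sin^2\theta)$, a decreasing factor that is at most $C$. Both parts of the integral are thus bounded, and $|G|\le C$ follows.

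Next, $F(0)=\frac\pi2J_0(K)\ge cK^{-1/2}$. One integration by parts, with the smooth amplitude $(e^{u\sin\theta}-1)/(K\sin\theta)$, gives $F(u)-F(0)=O(1/K)$ for $u\in[0,1]$. Hence $G(u)\ge cuK^{-1/2}$ on $[0,1]$.

Let $S$ be the pair in $\mathcal G_2$ obtained by adding $\nu_+/4$ and $\nu_-/4$, respectively, to a mass $\frac12$ at $s=1$. Then $\Phi_S(t)\ge t^2/2$, so $\omega_n^l(S)^2\le2N$. Thus $S$ is admitted in $Q_n^l(a)$ for some fixed $a$. By (4.2), restricted to $t\in[0,1]$, we get $Q_n^l(a)\ge c/K$. Since $K\asymp\ln\ln n$, theorem 3(b) finishes the proof. ■
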